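# Stochastic Sinkhorn Algorithm Without Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn algorithm is stochastic mirror descent on $\mathcal{KL}(Ax\|b)$, and in this form it applies to any number of constraints. We ask whether it has a limit when the constraints are inconsistent. For every nonnegative system, we prove that the iterates converge in distribution if either the inconsistency or the stepsize is below a threshold. We need no strong convexity, interior solution or strict complementarity, and the thresholds do not depend on the cost or the regularization. The limit is concentrated around the projection of the starting point onto the set of minimizers. The main tool is a norm that takes the place of Hilbert's metric beyond two constraints. The smallness assumption cannot be dropped: on a three-way tensor with 21 nonzero entries, stochastic Sinkhorn has no limit distribution, even after averaging.

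## 1 Introduction

Entropic optimal transport with any number of marginals is a problem of the form
$$\min_{x\ge0}\ \mathcal{KL}(x\|x^0)\qquad\text{s.t.}\quad A_rx=b_r,\quad r=1,\dots,s,\tag{1}$$
where $\mathcal{KL}(z\|x)=\sum_j(z_j\log\frac{z_j}{x_j}-z_j+x_j)$. The vector $x^0>0$ lists the values $\exp(-\text{cost}/\gamma)$ on the cells of finite cost. Mishchenko [20] observed that a Sinkhorn step is an entropic mirror step on $f_r(x)=\mathcal{KL}(A_rx\|b_r)$. This suggests, for arbitrary nonnegative systems, the method
$$\log x^{k+1}=\log x^k-\eta\nabla f_{r_k}(x^k),\qquad \nabla f_r(x)=A_r^\top\log\frac{A_rx}{b_r},\tag{2}$$
with independent uniform indices $r_k$ and a stepsize $\eta\in(0,1]$. We call it stochastic Sinkhorn. Two difficulties are pointed out in [20]: the gradients have unbounded variance, and the general theory does not identify the limit with the projection of $x^0$.

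The feasible case is well understood through Bregman projections and block-iterative scaling [7, 5, 18]. Feasibility, however, is easily lost when the data are noisy and there are forbidden cells, overlapping marginals or redundant equations. For two inconsistent marginals, the even and odd Sinkhorn iterates still converge [14, 1, 4, 3]. Hence (2) with $\eta=1$ converges in distribution in that case. For more constraints, cyclic order was analyzed on a family of $2\times2\times2$ tables in [2].

For random order, existing analyses of stochastic mirror descent give convergence to a neighborhood or use decreasing stepsizes [11, 10, 23]. Results on limit distributions assume strong convexity [9] or nonexpansiveness of the random maps [16]. Neither is available for (2). Coordinates may vanish in the limit, so the curvature degenerates, and the argument based on Hilbert's metric [12] is specific to two marginals.

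We show that (2) nevertheless has a limit distribution for small noise or small stepsize (Theorem 1), and that it need not have one in general (Theorem 2). To our knowledge, both statements are new.

### 1.1 Mirror descent

Let $A\in\mathbb R_+^{n\times d}$ have no zero row or column, and let $b>0$. The rows are divided into blocks $A_1,\dots,A_s$, and every column sum within a block is at most $1$. This covers marginals of a tensor as well as single rows with entries in $\{0,1\}$. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

Put $f=\sum_rf_r$ and $f^*=\min_{x\ge0}f$. By strict convexity, all minimizers have the same image $u^*$ under $A$. It is positive because $t\log t$ has slope $-\infty$ at zero.

We fix a vector $u>0$ in the cone $A\mathbb R^d_+$, which plays the role of noiseless data. Unless stated otherwise, constants $c,C>0$ depend only on $A$, the blocks, $u$ and an upper bound on $\|\log b\|_\infty$. **They never depend on $x^0$ or $\eta$.** We use the standard inequalities $\mathcal{KL}(A_rz\|A_rx)\le\mathcal{KL}(z\|x)$ and, on bounded sets, $\mathcal{KL}(z\|x)\ge c\|z-x\|^2$.

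**Lemma 1.** *Fix a constant $B>B_0=\max\{b_i/A_{ij}:A_{ij}>0\}$. The iterates are bounded, enter the box $(0,B]^d$ almost surely, and never leave it. If $x$ is in the box and $x^+$ is the result of a step on block $r$, then for all $z\ge0$,*
$$\mathcal{KL}(z\|x^+)\le\mathcal{KL}(z\|x)+\eta\big[f_r(z)-(1-\vartheta)f_r(x)-\mathcal{KL}(A_rz\|A_rx)\big],\tag{3}$$
*where $\vartheta=\min(1,C\eta)$.*

*Proof.* Since $(Ax)_i\ge A_{ij}x_j$, we have $x_j^+\le x_j(B_0/x_j)^{\eta\alpha}$, where $\alpha\in[0,1]$ is the $j$-th column sum of $A_r$. For each $j$, some block has $\alpha>0$. This proves the first claims.

Let $v=\log(A_rx/b_r)$ and $\varphi(t)=e^t-1-t$. Direct calculation gives
$$\mathcal{KL}(z\|x^+)-\mathcal{KL}(z\|x)=\eta\big[f_r(z)-f_r(x)-\mathcal{KL}(A_rz\|A_rx)\big]+\sum_jx_j\varphi\big(-\eta(A_r^\top v)_j\big).$$
By Jensen's inequality, the last sum is at most $\sum_i(A_rx)_i\varphi(-\eta v_i)$. In the box $v_i\le C$, so $\varphi(-\eta v_i)\le\min(\eta,C\eta^2)\varphi(-v_i)$. Finally, $\sum_i(A_rx)_i\varphi(-v_i)=f_r(x)$. ∎

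### 1.2 Bregman projections

For a set $S$ of blocks, write $A_S$ for the corresponding rows. We use the following classical facts; see [7], and [6] for unnormalized vectors. Let $x>0$, and let $\mathcal L=\{z\ge0:A_Sz=w\}$ be nonempty. The projection $\hat x=\operatorname{argmin}_{z\in\mathcal L}\mathcal{KL}(z\|x)$ is a limit of points $x\odot\exp(A_S^\top h)$, and
$$\mathcal{KL}(z\|x)=\mathcal{KL}(z\|\hat x)+\mathcal{KL}(\hat x\|x)\qquad\text{for all }z\in\mathcal L.\tag{4}$$

Our main tool comes from Euclidean projections. Their paths have bounded length, whatever the order. This fact is due to Güntürk and Thao [15], see also [17]. We include a proof and turn the bound into a norm.

**Lemma 2.** *For any $a_1,\dots,a_d\in\mathbb R^n$ there is a norm $N$ with the following property. For all $\delta\in\mathbb R^n$, $T\ge0$ and $H=\sum_jw_ja_ja_j^\top$ with $w\ge0$,*
$$\sum_jw_j|\langle a_j,\delta\rangle|\le N(H\delta),\qquad N(e^{-TH}\delta)\le N(\delta)-\int_0^T\|He^{-tH}\delta\|\,dt.\tag{5}$$

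*Proof.* Discard the zero vectors, and let $Q_j$ be the orthogonal projection onto $a_j^\perp$. A path is a sequence $\delta_{k+1}=Q_{j_k}\delta_k$, $0\le k<l$. Its drop is $\|\delta_0\|^2-\|\delta_l\|^2$. We claim that paths with indices in a set $J$ have length at most $C_J\sqrt{\text{drop}}$.

We use induction on $|J|$, the empty set being trivial. We may assume that $\delta_0\in\operatorname{span}\{a_j:j\in J\}$. Cut the path into consecutive minimal pieces that use all indices of $J$, and a remainder. The induction hypothesis applies to the remainder and to each piece without its last step. A single step has length $\sqrt{\text{drop}}$. So each piece, and the remainder, has length at most $C'$ times the square root of its own drop.

A piece starting at $\delta$ visits every hyperplane $a_j^\perp$, $j\in J$. Its length is therefore at least $c\|\delta\|$, and its drop is at least $c'\|\delta\|^2$. Thus the norms decay geometrically from piece to piece, and the total length is at most $C''\|\delta_0\|$. If there is at least one piece, the total drop is at least $c'\|\delta_0\|^2$. The claim follows.

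Now take the supremum over all paths from $\delta_0=\delta$:
$$N(\delta)=\sup\Big\{\|\delta_l\|+\sum_{k<l}\frac{\|\delta_{k+1}-\delta_k\|}{\|a_{j_k}\|}\Big\}.$$
This is a supremum of seminorms, it is finite, and it dominates $\|\delta\|$. So it is a norm. Prepending a step to a path gives $N(Q_j\delta)\le N(\delta)-|\langle a_j,\delta\rangle|/\|a_j\|^2$.

If $t\operatorname{tr}H\le1$, then $\delta-tH\delta$ is a convex combination of $\delta$ and the points $Q_j\delta$, the latter with weights $tw_j\|a_j\|^2$. Hence
$$N(\delta-tH\delta)\le N(\delta)-t\sum_jw_j|\langle a_j,\delta\rangle|.$$
The triangle inequality gives the first bound in (5). After multiplying $N$ by $\max(1,\max_j\|a_j\|)$, the decrease is at least $t\|H\delta\|$. The second bound follows by Euler approximation of the flow. ∎

Put $x(y)=x^0\odot\exp(A^\top y)$, and let $\mathcal E$ be the closure of the set of these points. Let $\bar x\in\mathcal E$ be the projection of $x^0$ onto $\{z\ge0:Az=u\}$, and define
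$$D(x)=\mathcal{KL}(\bar x\|x).$$
We take $B$ so large that all positive $x$ with $D(x)\le1$ lie in the box. The first part of the next lemma is a form of the Dikin–Stewart–Todd bound on scaled projections [22].

**Lemma 3.** *(i) If $x>0$ and $z,z'$ are limits of points $x\odot\exp(A_S^\top h)$, then $\|z-z'\|\le C\|A_S(z-z')\|$.*

*(ii) The function $D$ is $C$-Lipschitz on $\{x\in\mathcal E:\|x-\bar x\|\le c\}$.*

*(iii) For each $\lambda>0$ there is $c_\lambda>0$, independent of $x^0$, such that $x\in\mathcal E$ and $D(x)>\lambda$ imply $\mathcal{KL}(u\|Ax)\ge c_\lambda$.*

*Proof.* If $\log(z/z')=A_S^\top h$, then $z-z'=w\odot A_S^\top h$ for some $w>0$, by the mean value theorem. Apply the first bound in (5) to the columns of $A_S$ and pass to limits. This proves (i).

The polytope $\{z\ge0:Az=u\}$ has finitely many vertices, so $\bar x\ge cv$ for one of them. Since $Av=A\bar x$, on $\mathcal E$ we have
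$$D(x)=\text{const}+\sum_jx_j-\sum_{j:v_j>0}v_j\log x_j.$$
This proves (ii). Since $D(\bar x)=0$, part (iii) follows from (ii) and (i). ∎

### 1.3 Sinkhorn algorithm

Let $P_r$ be the coordinate projection of $\mathbb R^n$ onto block $r$. In terms of the potentials $y$, a step of (2) is
$$y^+=y-\eta P_r\log\big(Ax(y)/b\big).$$
We write $x^k(y)$ for the $k$-th iterate started from $x(y)$, so that $x^k=x^k(0)$.

Differentiate a run with respect to its initial potential in a fixed direction, and denote the derivative by a dot. Let $a_j$ be the columns of $\operatorname{diag}(u)^{-1/2}A$, and let $N$ be their norm from Lemma 2. Put
$$\delta=\operatorname{diag}(u)^{1/2}\dot y,\qquad H(x)=\eta\sum_jx_ja_ja_j^\top,\qquad m=\eta\|\dot x\|_1=\eta\sum_jx_j|\langle a_j,\delta\rangle|.$$
By (5), $cm\le\|H(x)\delta\|\le Cm$. One step satisfies
$$\delta^+=\delta-P_r\operatorname{diag}\Big(\frac u{Ax}\Big)H(x)\delta,\qquad m^+\le m\exp\big(C\eta(1+\mathcal{KL}(u_r\|A_rx))\big).\tag{6}$$
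To see the inequality, write
$$\dot x^+=\frac{x^+}{x}\odot\Big(\dot x-\eta\,x\odot A_r^\top\frac{A_r\dot x}{A_rx}\Big).$$
The bracket has $\ell_1$ norm at most $(1+\eta)\|\dot x\|_1$, and $\log(x_j^+/x_j)\le\eta\max_i\log^+(b_r/A_rx)_i\le C\eta(1+\mathcal{KL}(u_r\|A_rx))$.

A single step need not decrease $N(\delta)$. After a correction term is added, several random steps do, however ill-conditioned $H(x)$ is.

**Lemma 4.** *There are constants $T\in\mathbb N$ and $\beta,\tau,c>0$ for which $V=N(\delta)+\beta\|H(x)\delta\|$ has the following property. If the iterate $x$ at time $k$ satisfies $\|\log(Ax/u)\|_\infty+\eta\|\log(u/b)\|_\infty\le\tau$, then, conditionally on the past,*
$$\mathbb EV_{k+T}\le V_k-c\sum_{t=0}^{T-1}\mathbb Em_{k+t}.$$

*Proof.* Let $H=H(x)$. By Cauchy–Schwarz, $P_rHP_r\preceq\eta\operatorname{diag}(Ax/u)\preceq\frac32I$ for small $\tau$. Consequently $H\preceq\frac32sI$.

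*The frozen recursion.* Consider $\delta_{t+1}=(I-P_{r_t}H)\delta_t$, and put $g_t=H\delta_t$ and $e_t=\langle\delta_t,g_t\rangle$. Until $T$ is chosen, constants do not depend on it. As in the analysis of random coordinate descent [21],
$$\mathbb Ee_{t+1}\le\mathbb Ee_t-\tfrac1{2s}\mathbb E\|g_t\|^2,\qquad\mathbb E\|\delta_{t+1}\|^2=\mathbb E\big[\|\delta_t\|^2-\tfrac2se_t+\tfrac1s\|g_t\|^2\big].$$
Thus $\mathbb E[\|\delta_t\|^2+2e_t]$ decreases by at least $\frac2s\mathbb Ee_t$ at each step. It follows that $\mathbb E\|\delta_t\|^2\le C\|\delta_0\|^2$ and $\mathbb Ee_t\le C\|\delta_0\|^2/(t+1)$.

We also have $g_{t+1}=(I-HP_{r_t})g_t$. Reversing the indices preserves their distribution, so the matrix taking $g_0$ to $g_t$ is distributed as the transpose of the matrix taking $\delta_0$ to $\delta_t$. Its expected squared Frobenius norm is therefore bounded. Hence $\mathbb E\|g_T\|^2\le C\mathbb E\|g_t\|^2$ for all $t\le T$. Take $T$ even. Using this with $t=0$, and also averaging it over $T/2\le t<T$, we obtain
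$$\mathbb E\|g_T\|\le C\|H\delta_0\|,\qquad\mathbb E\|g_T\|\le C\|\delta_0\|/T.\tag{7}$$

*Comparison with the flow.* Let $\bar\delta=e^{-TH/s}\delta_0$ and $L=\int_0^{T/s}\|He^{-tH}\delta_0\|dt$. The integrand is nonincreasing, so $\|H\bar\delta\|\le sL/T$. Also $\|\delta_0-\bar\delta\|\le L$. Apply the two bounds in (7) to $\bar\delta$ and $\delta_0-\bar\delta$, respectively. By linearity,
$$\mathbb E\|g_T\|\le C_1L/T.$$

Next,
$$\delta_T-(I-H/s)^T\delta_0=\sum_{t<T}(I-H/s)^{T-1-t}\big(\tfrac1sI-P_{r_t}\big)g_t$$
is a sum of martingale differences, each with second moment at most $C\|g_0\|^2$. Moreover, $|(1-h)^T-e^{-Th}|\le Ch$ on $[0,\frac32]$. Therefore $\mathbb E\|\delta_T-\bar\delta\|\le C\sqrt T\|g_0\|$, and (5) gives
$$\mathbb EN(\delta_T)\le N(\delta_0)-L+C_2\sqrt T\|g_0\|.$$
Set $\beta=C_2\sqrt T+2$, and fix $T$ so large that $\beta C_1\le T$. Then
$$\mathbb E\big[N(\delta_T)+\beta\|g_T\|\big]\le N(\delta_0)+\beta\|g_0\|-2\|g_0\|.\tag{8}$$

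*The true recursion.* A step changes $\log x$ by at most the quantity in the hypothesis, so this quantity at most doubles. Hence each of the next $T$ iterates $x'$ satisfies $x'/x=1+O(\tau)$ and $Ax'/u=1+O(\tau)$. By the first bound in (5),
$$\|(H(x')-H)\delta\|\le C\tau\|H\delta\|\qquad\text{for every }\delta.$$
So (6) reads $\delta^+=(I-P_rH)\delta+O(\tau\|H\delta\|)$. It follows that $m_{k+t}\le C\|g_0\|$ for $t\le T$, and that $V_{k+T}$ differs from its frozen value by at most $C\tau\|g_0\|$. Choose $\tau$ with $C\tau\le1$ and use (8). ∎

## 2 Our results

Let $x^*$ be the projection of $x^0$ onto the set $\{z\ge0:Az=u^*\}$ of minimizers of $f$. When (1) is feasible, $x^*$ is its solution. We consider two regimes.

- **(a) Small noise.** The vector $u>0$ in $A\mathbb R_+^d$ is arbitrary, $\|b-u\|\le\varepsilon_0(A,u)$, and $\eta\in(0,1]$ is arbitrary.
- **(b) Small stepsize.** The vector $b>0$ is arbitrary, $u=u^*$, and $\eta\le\eta_0(A,b)$.

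**Theorem 1.** *There are positive thresholds $\varepsilon_0$ and $\eta_0$ such that in either regime the following holds for every $x^0>0$.*

1. *The initial scaling is forgotten. For all $y,y'$, runs with the same indices satisfy $\sum_k\|x^k(y)-x^k(y')\|<\infty$ almost surely.*
2. *The iterates $x^k(y)$ converge in distribution to a random vector $x^\infty$ whose law does not depend on $y$. Their running averages converge in $L^1$ to $\mathbb Ex^\infty$.*
3. *The limit satisfies*
$$\mathbb E\|x^\infty-x^*\|^2\le C\eta f^*,\qquad\|A\,\mathbb Ex^\infty-Ax^*\|\le C\eta f^*.$$

Lemma 4 applies only near $\bar x$, so we must control the time spent elsewhere. Write $D_k=D(x^k(y))$. The following lemma is proved in Section A.

**Lemma 5.** *Let $\lambda>0$ be a sufficiently small constant, and let $C_0,\varepsilon>0$. The thresholds can be chosen, independently of $x^0$, so that every run with $D_0\le\lambda/2$ satisfies $\sup_k\mathbb Ee^{D_k}<\infty$ and, for all $K$,*
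$$\sum_{k\le K}\mathbb E\big[e^{C_0D_k}m_k\mathbf 1\{D_k>\lambda\}\big]\le\varepsilon\sum_{k\le K}\mathbb Em_k.$$

*Proof of Theorem 1.* Take $\lambda$ and the thresholds so small that Lemma 4 applies whenever $D_k\le\lambda$. The set $\Omega=\{y:D(x(y))\le\lambda/2\}$ is convex.

*A stability estimate.* Start from $y\in\Omega$ and divide time into stages. A stage beginning at $k$ ends at $k'=k+T$ if $D_k\le\lambda$, and at $k'=k+1$ otherwise. We always have $\mathcal{KL}(u_r\|A_rx)\le D(x)$, and hence $\|u/Ax\|_\infty\le Ce^{CD(x)}$. Use Lemma 4 for stages of the first kind and (6) for those of the second. Conditionally on the past, this gives
$$\mathbb EV_{k'}\le V_k-c\,\mathbb E\sum_{k\le t<k'}m_t+C_0e^{C_0D_k}m_k\mathbf 1\{D_k>\lambda\}$$
with a constant $C_0$. Sum over the stages that begin at or before $K$, and apply Lemma 5 with $\varepsilon=c/(2C_0)$. We get $\sum_{k\le K}\mathbb Em_k\le2V_0/c\le C\|\delta_0\|$. Letting $K\to\infty$ and integrating along a segment in $\Omega$ yields
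$$\boxed{\ \sum_{k\ge0}\mathbb E\|x^k(y)-x^k(y')\|\le\frac C\eta\|y-y'\|\qquad\text{for all }y,y'\in\Omega.\ }\tag{9}$$

*Part 1.* Any two runs enter the box almost surely. Suppose that after this time at least one of their potentials is outside $\Omega$. By (3) and Lemma 3(iii), the sum of their values of $D$ has conditional expected increment at most
$$\tfrac\eta s\big[2\big(f(\bar x)-(1-\vartheta)f^*\big)-c_{\lambda/2}\big].$$
The inner difference is $O(\varepsilon_0^2)$ in regime (a) and equals $\vartheta f^*$ in regime (b). For small thresholds, the increment is thus bounded above by a negative number. Since $D\ge0$, both potentials lie in $\Omega$ at some almost surely finite stopping time. Apply (9) from that time on.

*Part 2.* We use backward iteration [8]. Choose $y^\circ$ with $D(x(y^\circ))\le\lambda/4$. By (3), a step increases $D$ by at most $\eta f(\bar x)$, which we may assume is at most $\lambda/4$. So all $s$ successors of $y^\circ$ lie in $\Omega$.

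Extend the indices to an independent sequence $(r_k)_{k\in\mathbb Z}$. Let $\xi_l^k$ be the iterate at time $k$ of the run started from $y^\circ$ at time $k-l$. Then $\xi_{l+1}^k$ is obtained by the same $l$ steps from an independently chosen successor of $y^\circ$. By (9),
$$\sum_l\mathbb E\|\xi^k_{l+1}-\xi^k_l\|<\infty.$$
Hence $\xi_l^k\to\xi^k$ almost surely and in $L^1$ as $l\to\infty$. The vector $\xi^k$ is a fixed function of $(r_{k-1},r_{k-2},\dots)$, so $(\xi^k,r_k)$ is stationary and ergodic.

Since $x^k(y^\circ)=\xi_k^k$, stationarity gives $\mathbb E\|x^k(y^\circ)-\xi^k\|\to0$. By Part 1 and boundedness, the same holds for every $y$. Part 2 follows with $x^\infty=\xi^0$, using the ergodic theorem for the averages.

*Part 3.* From now on $x^k$ denotes $x^k(y^\circ)$. Sum (3) with $z=x^*$, take expectations and use $f\ge f^*$. Together with lower semicontinuity, this gives
$$\mathbb E\,\mathcal{KL}(u^*\|Ax^\infty)\le\liminf_k\mathbb E\,\mathcal{KL}(u^*\|Ax^k)\le\vartheta f^*.\tag{10}$$
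Both $x^\infty$ and $x^*$ lie in $\mathcal E$, so Lemma 3(i) gives the first bound.

For the second, put $\bar v=\mathbb E\log(Ax^\infty/b)$ and $w=A\mathbb Ex^\infty$. The vectors $\log Ax^k$ are uniformly integrable by Lemma 5, so $\mathbb E\|\log Ax^k-\log A\xi^k\|\to0$. Sum (2) and apply the ergodic theorem, noting that $r_k$ is independent of $\xi^k$. We find that
$$\tfrac1k\log x^k\to-\tfrac\eta sA^\top\bar v\qquad\text{in probability}.$$
Boundedness of $x^k$ forces $A^\top\bar v\ge0$. Moreover, $\mathbb Ex_j^\infty=0$ whenever $(A^\top\bar v)_j>0$. Thus $\langle\bar v,w-u^*\rangle\le0$. Optimality of $x^*$ gives $\langle v^*,w-u^*\rangle\ge0$ for $v^*=\log(u^*/b)$.

With $\kappa_i=\mathbb E\,\mathcal{KL}(u_i^*\|(Ax^\infty)_i)$, we have the identity $\bar v_i-v_i^*=(w_i-u_i^*-\kappa_i)/u_i^*$. Therefore
$$\sum_i\frac{(w_i-u_i^*)^2}{u_i^*}\le\sum_i\frac{\kappa_i(w_i-u_i^*)}{u_i^*}.$$
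In both regimes $c\le u_i^*\le C$; in regime (a) this follows from $f^*\le\mathcal{KL}(u\|b)$. Cauchy–Schwarz and (10) finish the proof. ∎

We record a few features of this result.

1. The cost and the regularization $\gamma$ enter only through $x^0$. The thresholds and the constants in Part 3 and in (9) are therefore uniform as $\gamma\to0$.
2. Regime (a) includes $\eta=1$, so it covers Sinkhorn's own steps for any number of marginals.
3. The fitted data $Ax^k$ eventually fluctuate within $O(\sqrt{\eta f^*})$ of the best fit in mean square. Averaging reduces the error to $O(\eta f^*)$, even at a degenerate boundary solution.
4. No geometric rate can hold in this generality, since feasible $2\times2$ examples already converge at rate $1/k$ [4].

### 2.1 A counterexample with three marginals

With two marginals and $\eta=1$, no smallness assumption is needed. This changes with the third marginal.

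**Theorem 2.** *There are a nonnegative $18\times9\times12$ tensor with 21 nonzero entries and three positive probability marginals for which, with $\eta=1$, the means $\mathbb Ex^k$ do not converge even in the Cesàro sense. Hence neither the iterates nor their running averages converge in distribution. For the same data, $f$ is strictly convex and both cyclic orders converge to a limit cycle.*

The construction produces three log-ratios, each of which drives the next one toward the opposite sign. They oscillate with geometrically growing periods, as happens near an attracting heteroclinic cycle [13].

*Proof.* In this proof $p_i,q_i,v_i,w_i,y_i,z_i,g_i$, for $i\in\mathbb Z_3$, are the 21 cells. Let $M$ be large and $\zeta=2^{29/32}(5/7)^{1/8}\approx1.80$. The constraints are as follows.

| Marginal | Equations for each $i\in\mathbb Z_3$ |
|---|---|
| 1 | $p_i+q_i=1,\quad v_i=M,\quad w_i=1,\quad y_i=1,\quad z_i=M,\quad g_i=M/2$ |
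| 2 | $v_i+w_i+y_i=M,\quad z_i+p_{i+1}=M,\quad g_i+q_{i+1}=M$ |
| 3 | $p_i+q_i+w_i=1,\quad v_i=1,\quad y_i+z_i=M,\quad g_i=\zeta M$ |

Each marginal partitions the cells, and a cell is determined by the three equations that contain it. So this is a tensor of the stated size. The left-hand sides determine all cells, so $A$ is injective and $f$ is strictly convex. We normalize the marginals at the end.

Call a step on marginal 1 a reset. After a reset, the state is determined by $\sigma_i=p_i/(p_i+q_i)$, or equivalently by $\theta_i=\log(p_i/q_i)$. We start from such a state. Only steps of type 2 change $\theta$, and they add
$$\log\frac{g_i+q_{i+1}}{z_i+p_{i+1}}\tag{11}$$
to $\theta_{i+1}$.

For $M\ge3$, induction gives the following bounds. After a step of type 1 or 3, we have $p_i,q_i\le1$, $z_i\in[M/3,M]$ and $g_i\in\{M/2,\zeta M\}$. After a step of type 2, we have $p_i,q_i\le3$, $z_i\ge M/2$ and $y_i\le M$. Hence (11) is bounded by an absolute constant.

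Repeating a step has no effect, so the steps between two resets reduce to a possibly empty alternating word in the letters 2 and 3. This word starts with a given letter and has length at least $l\ge1$ with probability $\frac132^{1-l}$. Let $F(\sigma)$ be the expected change of $\theta$ from one reset to the next. The same formulas define $F$ on all of $[0,1]^3$.

We compute $F$ as $M\to\infty$. Below, $\approx$ hides a factor $1+O(1/M)$, uniformly in $\sigma$ for each fixed word. Put $h(t)=(10-3t)/(7-2t)$ and consider the word $2323\dots$.

- Step 1 adds $-\log2$ in the limit. It leaves $p_i+q_i\approx2-\sigma_i$, $w_i\approx y_i\approx1$ and $z_i\approx M$.
- Step 2 leaves $w_i\approx1/(3-\sigma_i)$, $v_i=1$, $y_i\approx1$ and $z_i\approx M$.
- Step 3 adds $\log\zeta$. It leaves $y_i\approx M(h(\sigma_i)-1)$ and $z_i\approx M$.
- Step 4 leaves $z_i\approx M/h(\sigma_i)$ and $v_i,w_i\le1$, while $y_i$ stays of order $M$.
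- Step 5 adds $\log(\zeta h(\sigma_i))$ to $\theta_{i+1}$. It leaves $y_i\approx z_i\approx M$.
- Steps $7,9,\dots$ each add $\log(2\zeta)$.

In the word $3232\dots$, the first step produces the values listed for step 2 with $\sigma_i=1$. So step 2 adds $\log\zeta$, step 4 adds $\log(\frac75\zeta)$, and steps $6,8,\dots$ add $\log(2\zeta)$. By dominated convergence, uniformly in $\sigma$,
$$F_{i+1}(\sigma)\to\frac13\Big[\log\zeta-\frac{15}{16}\log2+\frac18\log\frac75+\frac1{16}\log h(\sigma_i)\Big]=\frac1{48}\log\frac{h(\sigma_i)}{\sqrt2}.\tag{12}$$
The limit equals $a=\frac1{96}\log\frac{50}{49}$ at $\sigma_i=0$, and $-a$ at $\sigma_i=1$. Fix a large $M$ for which the error in (12) is at most $a/100$. In Section B we deduce the following.

**Lemma 6.** *For a suitable initial $\theta$, there are deterministic intervals $J_m$ of steps with $|J_m|\ge c\max J_m\to\infty$, and an event of probability at least $0.99$ on which*
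$$\min_{k\in J_m}(-1)^m\theta_{m\bmod3}(k)\to+\infty.$$

Suppose that $k\in J_m$ and $m\equiv0\pmod6$. The last step is a reset with probability $1/3$, so $\mathbb Ep_0(k)\ge0.32-o(1)$. If instead $m\equiv3\pmod6$, then $p_0(k)\to0$ on the event, so $\mathbb Ep_0(k)\le0.03+o(1)$.

Normalizing the marginals divides each iterate by the total mass of the marginal enforced last. These masses are within a factor 2 of each other, so the gap persists. If the Cesàro means converged, the averages over the intervals $J_m$ would converge to the same limit. This is a contradiction.

Finally, a sweep in the order $1,2,3$ adds $-\log2+O(1/M)$ to each $\theta_i$. A sweep in the order $1,3,2$ adds $\log\zeta+O(1/M)$. In both cases $\sigma$ converges to a vertex of the cube, and the iterates converge to a cycle. ∎

The thresholds in Theorem 1 are not explicit, and Theorem 2 concerns only $\eta=1$. We leave open how the thresholds depend on $A$ and how fast the distributions converge.

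# Supplementary Material

## A Proof of Lemma 5

**Regime (a).** We show that $D_k\le\lambda$ for all $k$ and every order of the blocks, which gives both claims. This is a local entropic counterpart of Meshulam's boundedness theorem for affine projections [19].

For a set $S$ of blocks, define
$$\Phi_S(y)=\max_{z\ge0,\ A_Sz=u_S}\big[D(x(y))-\mathcal{KL}(z\|x(y))\big].$$
The maximizer is the projection $x_S(y)\in\mathcal E$, and $\Phi_S(y)=D(x_S(y))$ by (4). The bracket is affine in $y$ with gradient $Az-u$. Hence $\Phi_S$ is convex, has subgradient $Ax_S(y)-u$, and does not depend on the blocks of $y$ in $S$. Also $\Phi_S\le\Phi_\emptyset=D(x(\cdot))$, and $\Phi_S=0$ when $S$ contains all blocks.

Put $\lambda_j=\lambda^{3^{s-j}}$ for $0\le j\le s$, and let
$$\Psi=\max_S\big(\Phi_S+\lambda_{|S|}\big).$$
For small $\lambda$, the set $\{\Psi\le\lambda\}$ contains $\{\Phi_\emptyset\le\lambda/2\}$ and is contained in $\{\Phi_\emptyset\le\lambda\}$. It suffices to show that it is invariant. Choose $\varepsilon_0\le\lambda_0$ so small that $f(\bar x)\le\lambda_0$.

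Suppose that $\Psi(y)\le\lambda$, and let $y^+$ result from a step on block $r$. Write $x=x(y)$ and $x^+=x(y^+)$. By (3),
$$D(x^+)\le D(x)+\lambda_0-\eta\,\mathcal{KL}(u_r\|A_rx)\le\lambda-\eta\,\mathcal{KL}(u_r\|A_rx).\tag{13}$$
Let $S$ attain the maximum in $\Psi(y^+)$, and put $j=|S|$. If $r\in S$, then $\Phi_S(y^+)=\Phi_S(y)$ and we are done. If $\eta\,\mathcal{KL}(u_r\|A_rx)\ge\lambda_j$, we are done by (13).

In the remaining case, put $z=x_S(y^+)$, $z'=x_{S\cup\{r\}}(y^+)$ and $v=\log(A_rx/b_r)$. The points $x,x^+,z,z'$ all have $D\le\lambda$, so they are close to $\bar x$. We have $\eta\|v\|^2\le C\lambda_j$, and thus $\|x^+-x\|\le C\sqrt{\lambda_j}$. Comparing $S$ with $\emptyset$ in the maximum gives $\mathcal{KL}(z\|x^+)\le\lambda_j$. Therefore
$$\|(A_rz-u_r)-(A_rx-b_r)\|\le C\sqrt{\lambda_j}=C\lambda_{j+1}^{3/2}.$$
Comparing $S$ with $S\cup\{r\}$ and using Lemma 3(ii) and (i) gives
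$$\tfrac12\lambda_{j+1}\le D(z)-D(z')\le C\|z-z'\|\le C\|A_rz-u_r\|.$$
So $A_rz-u_r$ and $A_rx-b_r$ agree up to relative error $C\sqrt\lambda$. Since $\langle A_rx-b_r,v\rangle\ge c\|A_rx-b_r\|\|v\|$, we obtain $\langle A_rz-u_r,v\rangle\ge0$ for small $\lambda$. The subgradient inequality now gives
$$\Phi_S(y)\ge\Phi_S(y^+)+\eta\langle A_rz-u_r,v\rangle\ge\Phi_S(y^+).$$
Thus $\Psi(y^+)\le\lambda$.

**Regime (b).** Here $\bar x=x^*$, and constants may depend on $\lambda$. Let $W_k=m_ke^{\kappa D_k/\eta}$, where the constant $\kappa>0$ is chosen below. If $C\eta\le\kappa/2$, then (3) and (6) show that a step on block $r$ from $x=x^k(y)$ satisfies $W_{k+1}\le W_ke^{\kappa Y_r+C\eta}$, where
$$Y_r=f_r(x^*)-(1-\vartheta)f_r(x)-\tfrac12\min\big(1,\mathcal{KL}(u_r\|A_rx)\big).$$
The run stays in the box, so $|Y_r|\le C$. If $D_k>\lambda/2$ and $\eta$ is small, Lemma 3(iii) gives
$$\sum_rY_r\le\vartheta f^*-\tfrac12\min(1,c_{\lambda/2})\le-c.$$
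Choose first $\kappa$ and then $\eta_0$ small. The conditional expectation of $W_{k+1}$ is then at most $(1-c)W_k$ when $D_k>\lambda/2$, and at most $CW_k$ in all cases. Summing over $k$ and using $D_0\le\lambda/2$, we get
$$\sum_{k\le K}\mathbb E\big[W_k\mathbf 1\{D_k>\lambda/2\}\big]\le Ce^{\kappa\lambda/(2\eta)}\sum_{k\le K}\mathbb Em_k.$$
If $D_k>\lambda$ and $\kappa/\eta\ge C_0$, then $e^{C_0D_k}m_k\le e^{(C_0-\kappa/\eta)\lambda}W_k$. This proves the required inequality with the factor $Ce^{C_0\lambda-\kappa\lambda/(2\eta)}$, which is at most $\varepsilon$ for small $\eta$.

The same one-step bounds hold with $m_k$ replaced by $1$. They show that $\mathbb Ee^{\kappa D_k/\eta}$ is bounded in $k$, and we may assume $\kappa/\eta\ge1$. ∎

## B Proof of Lemma 6

The initial point will depend on a large number $R$. Constants in this section may depend on $M$, but not on $R$ or on the phase number $m$.

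**Regularity of the drift.** Along an alternating word, all cells are bounded, so all scaling factors are bounded below. Each sum about to be normalized is also bounded below. Indeed, in the first two steps it contains a cell that was at least $1$ after the reset. In later steps it was equal to its target two steps earlier.

Hence the change of $\theta$ along a word of length $l$ is $C^l$-Lipschitz in $\sigma\in[0,1]^3$. It is also at most $Cl$ in norm. Summing against the geometric distribution of $l$ gives
$$\|F(\sigma)-F(\sigma')\|\le C\|\sigma-\sigma'\|^\nu\qquad\text{for some }\nu>0.\tag{14}$$

**The event.** Let $K_t$ be the step of the $t$-th reset, with $K_0=0$, and let $\theta^t$ be the value of $\theta$ after it. Then
$$\theta^t=\theta^0+\sum_{j<t}F(\sigma^j)+\mathcal M_t.$$
Both $\mathcal M_t$ and $K_t-3t$ are martingales whose increments have bounded variance. Apply Doob's inequality on dyadic ranges of $R+t$. With probability at least $1-CR^{-1/3}\ge0.99$,
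$$\|\mathcal M_t\|+|K_t-3t|\le(R+t)^{2/3}\qquad\text{for all }t.\tag{15}$$
We work on this event and measure time in resets.

**Ideal phases.** For $m\in\mathbb Z$, put $\phi_m=(-1)^m\theta_{m\bmod3}$, so that $\phi_{m+3}=-\phi_m$. By (12), whenever $\phi_m$ exceeds a large constant, the drift of $\phi_{m+1}$ is at least $0.98a$, regardless of the other coordinates. At the vertex of the cube where $\phi_m=\phi_{m-1}=\phi_{m-2}=+\infty$, write the drifts of these three coordinates as $(\alpha_m,\alpha_m',-\alpha_m'')$. The numbers $\alpha_m,\alpha'_m,\alpha''_m$ lie in $[0.99a,1.01a]$.

Start from $(\phi_0,\phi_{-1},\phi_{-2})=(0,R,R)$. Put $t_0=0$, and let $t_{m+1}$ be the first time after $t_m$ at which $\phi_{m-2}\le0$. Let $(\ell_m,L_m)$ be the value of $(\phi_{m-1},\phi_{m-2})$ at time $t_m$. We compare these with the deterministic sequences
$$\bar\ell_0=\bar L_0=R,\qquad\bar\tau_m=\bar L_m/\alpha_m'',\qquad\bar\ell_{m+1}=\alpha_m\bar\tau_m,\qquad\bar L_{m+1}=\bar\ell_m+\alpha_m'\bar\tau_m.\tag{16}$$
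By induction, $0.4\le\bar\ell_m/\bar L_m\le1$ and $\bar L_{m+1}\ge1.3\bar L_m$. In particular, $\bar t_m=\sum_{j<m}\bar\tau_j\le C\bar\tau_m$.

**Tracking the phases.** We claim that the ratios $\ell_m/\bar\ell_m$, $L_m/\bar L_m$ and $(t_{j+1}-t_j)/\bar\tau_j$ for $j<m$ differ from $1$ by at most
$$C\sum_{j<m}\bar L_j^{-1/3}=O(R^{-1/3}).$$
Assume this for $m$, with $R$ so large that the bound is below $0.01$, and put $\Lambda=\bar L_m^{2/3}$. Follow the chain from $t_m$ until the first of three events: $t=t_{m+1}$, or $\phi_{m-1}<L_m/4$, or $t\ge t_m+2L_m/a$. Up to the end of this stretch, (15) gives $\|\mathcal M_t\|=O(\Lambda)$. So single increments of $\theta$ are $O(\Lambda)$, and $0\le\phi_m\le O(\Lambda)$ at time $t_m$.

On the stretch, $\phi_m$ has drift at least $0.98a$. It therefore exceeds $\Lambda$ after the first $O(\Lambda)$ resets. From then on, $\phi_{m-2}=-\phi_{m+1}$ has drift at most $-0.98a$. Being positive before the end of the stretch, it can be below $\Lambda$ only during the last $O(\Lambda)$ resets.

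Thus all three coordinates are at least $\Lambda$ except at $O(\Lambda)$ times. At the other times, (14) puts the drift within $Ce^{-\nu\Lambda}$ of its value at the vertex. Consequently, on the whole stretch including its endpoint,
$$(\phi_m,\phi_{m-1},\phi_{m-2})=(0,\ell_m,L_m)+(t-t_m)(\alpha_m,\alpha_m',-\alpha_m'')+O(\Lambda).\tag{17}$$
For large $R$, this excludes the second and third events. So the stretch ends at $t_{m+1}=t_m+L_m/\alpha_m''+O(\Lambda)$, and the true quantities satisfy (16) up to $O(\Lambda)$. All coefficients in (16) are positive, so the relative error grows by at most $O(\Lambda/\bar L_m)$. This proves the claim.

**The intervals.** Let $J_m$ be the set of integers in $[3\bar t_m+\bar\tau_m,\ 3\bar t_m+2\bar\tau_m]$. Then $|J_m|\ge c\max J_m\to\infty$. For $k\in J_m$, (15) shows that the number of resets up to step $k$ is $k/3+O(\Lambda)$. By the claim, this number lies in $[t_m+\bar\tau_m/4,\ t_{m+1}]$ when $R$ is large. Again by (15), only $O(\Lambda)$ steps have passed since the last reset, and each of them changes $\theta$ by $O(1)$. By (17), at step $k$ we have $\phi_m\ge c\bar L_m\to\infty$. ∎
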